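# What Curated Bags Reveal: An All-or-Nothing Threshold for Label Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Curated bags group training examples by their values on a few features and report one aggregate label per group. One such table per sub-model suffices to train a generalized additive model without loss. We ask what these overlapping tables reveal about the individual labels, and find a sharp answer. A family of tables has an explicit capacity $\Gamma$, which depends only on the chosen feature sets and the vocabulary sizes. Let $h$ be the conditional entropy of a binary label given the features. If the training set has fewer than $(1-\gamma)\Gamma/h$ examples, the tables reveal almost every label. If it has more than $(1+\gamma)\Gamma/h$, they reveal asymptotically nothing about any given label. This holds for feature crosses of any bounded order, arbitrary vocabularies, arbitrary label models and smoothed feature distributions, provided that no feature accounts for a constant share of the capacity. We also show that a total training log loss below $\Gamma$ certifies that the labels have been disclosed, and we locate the threshold under added noise. The proofs rest on a bound for the volume of the set of biased polynomials modulo one.

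## 1 Introduction

Advertising platforms can withhold a user's label, such as a click, and publish label totals over groups of users instead. Chen, Fu, Karbasi and Mirrokni [1] studied *curated bags*, a scheme of this kind that was used in a Criteo competition [2]. The platform selects several small sets of features. For each set, it partitions the examples by their values on that set and reports the mean label of every part. The main theorem of [1] states that these reports determine all gradients of a generalized additive model (GAM) under a semilinear loss.

A richer model needs more tables, and every table places each user in one more bag. The privacy of one large bag therefore says little about the whole release. This suggests a question: *how large must the training set be before the tables needed for lossless learning stop revealing the labels?*

Let $D$ be the number of free parameters of the GAM. The release consists of $D$ independent linear statistics of the $N$ labels, so linear algebra alone can recover the labels only when $N\le D$. We show that the true threshold is larger by an unbounded factor. Our contributions are as follows.

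- We prove an all-or-nothing transition at $N^*=\Gamma/h$ (Theorem 1). For all pairs of $d$ binary features and fair labels, $N^*\sim\frac12d^2\log_2d$, whereas $D\sim\frac12d^2$. We also show that the assumption on the family of tables is needed (Proposition 2).
- We prove that a total training log loss below $(1-\gamma)\Gamma$ certifies disclosure (Theorem 2). This loss can be computed from the bags, and no knowledge of the data distribution is required.
- For bounded vocabularies, we show that Laplace noise of scale $D^\alpha$, with $\alpha<1/2$, multiplies the threshold by $1-2\alpha$ (Theorem 3).

The results are information-theoretic, and our estimators use exhaustive search. Appendix A addresses **societal impact**. The longer proofs are in Appendices B–D.

## 2 Related Work

Busa-Fekete et al. [3] bound the advantage of label inference against disjoint random bags, and show that it vanishes as the bags grow. Overlapping marginal tables are studied in the literature on reconstruction attacks [4–6]. Given all $k$-way tables of $d$ uniform binary features, Kasiviswanathan, Rudelson and Smith [6] recover almost all labels for $N$ up to order $d^k$ divided by an iterated logarithm. Their attack is efficient, allows worst-case labels, and tolerates noise $o(\sqrt N)$. Without noise, the linear independence theorem of Abbe, Shpilka and Wigderson [7] gives recovery for $N\le(1-o(1))D$, and Luh [8] reaches $N=D$. In this setting our threshold has order $D\log D$, and we determine its constant.

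In coin weighing [9] and the pooled data problem [10, 11], the pools can be drawn independently. El Alaoui et al. [10] and Scarlett and Cevher [11] show that $(2+o(1))hN/\log N$ independent pools are necessary and sufficient for binary labels. This covers tables on single uniform binary features, with labels independent of the features. Crosses are different: about $d^k$ bags are built from only $d$ columns, so the probability that two labelings agree on all bags does not factor. Estimating that probability is our main task. Our deduction of "nothing" from "all" follows an idea developed for noiseless channels by Niles-Weed and Zadik [12].

Fourier analysis gives exact asymptotics for related random walks when the number of steps is a large power of the dimension [13, 14]. We need the correct exponent after at most $O(D\log D)$ steps. Our volume bound is an analogue over $\mathbb R/\mathbb Z$ of counting biased polynomials over $\mathbb F_2$ [15, 7], a count that Luh [8] also uses in a first-moment argument. Its proof uses Cauchy–Schwarz decoupling [16], Halász's method [17], and a fractional version of the matching condition of polynomial Littlewood–Offord theory [18].

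## 3 All-or-Nothing Disclosure Under Curated Bags

We write $[n]=\{1,\dots,n\}$ and use natural logarithms. "With high probability" means with probability $1-o(1)$.

### 3.1 Curated Bags and Label Leakage

An example $x$ has $d$ features $x_j\in V_j=\{0,\dots,q_j-1\}$, with $q_j\ge2$, and a label $y\in\{0,1\}$. Put $\eta(x)=\mathbb P(y=1\mid x)$ and $h=H(y\mid x)$. The training set consists of $N$ i.i.d. pairs $(x^{(i)},y^{(i)})$. We denote its features by $X$ and its labels by $Y$.

Let $\mathcal C$ be a nonempty family of nonempty subsets of $[d]$, each of size at most $k$. As in [1], the learner sees $X$ and the mean label of each bag $\{i:x^{(i)}_C=v\}$, for all $C\in\mathcal C$ and all values $v$. Equivalently, it sees the number of positive labels in each bag.

Some variability in the features is needed, since no bag separates two identical examples. We use a condition in the spirit of smoothed analysis.

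**Definition 1 (Smoothed features).** The vector $x$ is *$\kappa$-smoothed* if it is obtained from an arbitrary random vector $x^\circ$ by replacing each coordinate, independently with probability $\kappa$, by an independent uniform element of $V_j$.

This allows dependent and skewed features. It includes every product distribution with $\mathbb P(x_j=a)\ge\kappa/q_j$.

Let $\mathcal S$ consist of all subsets of members of $\mathcal C$, including $\emptyset$. For $S\in\mathcal S$ and $a\in\prod_{j\in S}(V_j\setminus\{0\})$, define
$$\phi_{S,a}(x)=\mathbf 1\{x_S=a\},\qquad D_S=\prod_{j\in S}(q_j-1),\qquad D=\sum_{S\in\mathcal S}D_S.$$
Expanding $\mathbf 1\{x_j=0\}=1-\sum_{a\ne0}\mathbf 1\{x_j=a\}$ shows that these $D$ functions form a basis of the GAM space
$$\mathcal F=\Big\{x\mapsto\sum_{C\in\mathcal C}f_C(x_C)\Big\}.$$
Given $X$, the release is therefore equivalent to $Z=Z(Y)$, where
$$Z(y)=\sum_{i\in[N]}y_i\,\phi(x^{(i)})\in\mathbb Z^D\qquad\text{for }y\in\{0,1\}^N.$$
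We call a labeling $y$ *consistent* if $Z(y)=Z(Y)$.

**Definition 2 (Leakage).** The leakage per label is $\Lambda(N)=I(y^{(1)};Z\mid X)\in[0,h]$.

### 3.2 The Capacity of a Family of Tables

**Definition 3 (Capacity and hub share).** Put $\lambda_S=\log(eD/D_S)$. The *capacity* $\Gamma$, the *weights* $w_S$ and the *hub share* $\tau$ are
$$\Gamma=\frac12\sum_{S\in\mathcal S}D_S\lambda_S,\qquad w_S=\frac{D_S\lambda_S}{2\Gamma},\qquad \tau=\max_{j\in[d]}\sum_{S\ni j}w_S.$$

We consider sequences of problems in which $k$ and $\kappa>0$ are fixed and everything else may vary. Two cases illustrate the definition.

- **Bounded vocabularies.** Here $\lambda_S=\log D+O(1)$. The condition $\tau\to0$ says that every feature occurs in a vanishing fraction of the tables, and then $\Gamma\sim\frac12D\log D$.
- **All $k$-way crosses.** Let $q_j=q$ for all $j$, where $q$ may grow arbitrarily with $d\to\infty$, and use all $M=\binom dk$ tables. Symmetry gives $\tau\le k/d$. Sets of size less than $k$ carry weight $O(1/d)$, so $\Gamma\sim\frac12(q-1)^kM\log M$.

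In general,
$$w_\emptyset\le\tau,\qquad D\le2\Gamma,\qquad\text{and}\qquad D/\Gamma\to0\ \text{ as }\tau\to0.\tag{1}$$
The first claim holds because $t\log(eD/t)$ increases on $[1,D]$, and the second because $\lambda_S\ge1$. For the third, put $\rho=2\Gamma/D$. Then $D_S/D\le w_S\rho\le\tau\rho$, so $\rho=\sum_S(D_S/D)\lambda_S\ge\log(e/(\tau\rho))$.

The following simple bound explains the formula for $\Gamma$.

**Proposition 1 (Information budget).** *The function $\Lambda$ is nonincreasing, and*
$$\sum_{n=1}^N\Lambda(n)=I(Y;Z\mid X)\le\Gamma+\frac D2\log\Big(1+\frac{2N}D\Big).$$
*The right-hand side is $(1+o(1))\Gamma$ if $D=o(\Gamma)$ and $N=O(\Gamma)$.*

*Proof.* An additional example adds an independent vector to $Z$, so monotonicity follows from data processing. Known labels can be subtracted from $Z$. Hence $I(y^{(n)};Z\mid X,y^{(n+1)},\dots,y^{(N)})=\Lambda(n)$, and the chain rule gives the equality.

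An integer random variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$, as one sees by adding uniform noise and comparing with a Gaussian. Let $n_{S,a}=N\,\mathbb P(x_S=a)$. By Jensen's inequality,
$$H(Z_{S,a}\mid X)\le\frac12\log\Big(2\pi e\Big(\frac{n_{S,a}}4+\frac1{12}\Big)\Big)\le\frac{\lambda_S}2+\frac12\log\Big(1+\frac{2D_Sn_{S,a}}D\Big).\tag{2}$$
Sum over $(S,a)$, using concavity and $\sum_an_{S,a}\le N$. ∎

### 3.3 The Threshold

Proposition 1 ignores all dependence between the tables. Our main theorem shows that it nevertheless gives the correct threshold.

**Theorem 1 (All-or-nothing disclosure).** *Suppose that the features are $\kappa$-smoothed, $\tau\to0$, and $h$ is bounded away from zero. Put $N^*=\Gamma/h$ and fix $\gamma\in(0,1)$.*

*(a) If $1\le N\le(1-\gamma)N^*$, then $\Lambda(N)=h-o(1)$. If moreover*
$$\tau\,(\log\Gamma)^{2k+1}\to0,\tag{3}$$
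*then an estimator that knows the data distribution recovers all $N$ labels from $(X,Z)$ with high probability.*

*(b) If $N\ge(1+\gamma)N^*$, then $\Lambda(N)=o(1)$.*

In case (a), the Bayes guess of any given label is correct with high probability. In case (b), Pinsker's inequality gives
$$\mathbb E\big(\mathbb P(y^{(1)}=1\mid X,Z)-\eta(x^{(1)})\big)^2\le\Lambda(N)/2\to0,$$
so the additive attack advantage of [3] vanishes. For all $k$-way crosses, (3) holds whenever $\log q=o(d^{1/(2k+1)})$.

With bounded vocabularies, the threshold equals that of $D$ independent random pools [10, 11], despite the strong dependence between curated bags. With all $k$-way crosses, the average bag at the threshold contains order $M\log M$ examples. Large bags alone therefore do not prevent disclosure.

The condition $\tau\to0$ cannot be weakened, even if its consequence $D=o(\Gamma)$ is retained.

**Proposition 2 (Hubs).** *Suppose that $D=o(\Gamma)$ and $\tau\ge c$ for a constant $c>0$. There is a distribution with uniform features and $h\ge\frac12\log2$ for which Theorem 1(a) fails at $\gamma=c/4$.*

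*Proof.* Let feature $j$ attain $\tau$. Set $\eta(x)=0$ if $1\le x_j\le\lfloor q_j/2\rfloor$, and $\eta(x)=1/2$ otherwise. For every $S\ni j$, at least half of the coordinates $Z_{S,a}$ vanish identically. Apply (2) to the other coordinates, using $n_{S,a}\le N/D_S$. At $N=\lfloor(1-c/4)N^*\rfloor$ this gives
$$N\Lambda(N)\le H(Z\mid X)\le(1-c/2+o(1))\Gamma.$$
Thus $\Lambda(N)/h$ stays bounded away from one. ∎

## 4 Training Loss and Noisy Aggregate Labels

The estimator in Theorem 1 knows $\eta$. We now replace this knowledge by a quantity that the learner can compute. Let $\ell(y,t)=\log(1+e^t)-yt$ be the log loss, and let
$$\hat L=\inf_{f\in\mathcal F}\sum_{i\in[N]}\ell\big(y^{(i)},f(x^{(i)})\big).$$
The objective depends on the labels only through $Z$. This is the sufficiency property behind lossless learning in [1].

**Theorem 2 (Low training loss certifies disclosure).** *Suppose that the features are $\kappa$-smoothed, $\tau\to0$ and $N=O(\Gamma)$. Let $\eta$ be arbitrary, and fix $\gamma,\delta\in(0,1)$. With high probability, the following implication holds: if $\hat L\le(1-\gamma)\Gamma$, then every consistent labeling differs from $Y$ in fewer than $\delta\Gamma$ positions. Under (3), the conclusion can be strengthened to say that $Y$ is the only consistent labeling.*

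The GAM need not be well specified. The constant is optimal. Indeed, take fair labels independent of the features, and $N=\lceil(1+\gamma/2)\Gamma/\log2\rceil$. Then $\hat L\le N\log2\le(1+\gamma)\Gamma$, while Theorem 1(b) rules out recovery.

The experiments in [1] also add noise to the aggregate labels. The next result quantifies how much protection a given noise level provides.

**Theorem 3 (Noisy aggregate labels).** *In the setting of Theorem 1, suppose that all $q_j$ are at most a constant $q$. Fix $\alpha\in[0,1/2)$, and add independent Laplace noise of scale $D^\alpha$ to the number of positive labels in every bag. Define $\Lambda$ using this noisy release. Then $\Lambda(N)=h-o(1)$ for $1\le N\le(1-\gamma)(1-2\alpha)N^*$, and $\Lambda(N)=o(1)$ for $N\ge(1+\gamma)(1-2\alpha)N^*$.*

## 5 Conclusion

The tables that permit lossless training disclose the labels until the total label entropy reaches the capacity $\Gamma$. Beyond that point they hide each individual label. Two questions remain open here. We do not know whether an efficient attack reaches the threshold. For a misspecified GAM, we also do not know whether $\hat L\ge(1+\gamma)\Gamma$ typically forces the existence of a second consistent labeling.

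## A Societal Impact

Comparing the training loss with $\Gamma$ can warn a platform that a planned release determines the labels. The comparison is asymptotic, and passing it does not establish safety. In particular, Theorem 1(b) is an average-case statement about an observer who knows the features and the data distribution. It does not imply differential privacy or protect against an observer who knows most of the other labels.

## B Proof of Theorem 1

Let $\mathbb T=\mathbb R/\mathbb Z$ and $\mathbf e(t)=\exp(2\pi it)$, and let $\|t\|$ be the distance from $t$ to $\mathbb Z$. Volume on a torus means Haar probability measure. The *bias* of a $\mathbb T$-valued random variable $P$ is $|\mathbb E\,\mathbf e(P)|$.

Lemmas 1 and 2 constrain the top coefficients of a biased polynomial. Lemma 3 turns this constraint into a volume bound. Lemmas 4 and 5 then exclude consistent labelings far from $Y$ and close to $Y$, respectively.

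A *seminorm* on an abelian group is a symmetric, subadditive, nonnegative function $|\cdot|$ with $|0|=0$.

**Lemma 1.** *For every $\epsilon>0$ there is an integer $n$ such that for every $R>0$ there is $R'$ with the following property. In any abelian group with a seminorm, suppose that $|2\,n!\,g_l|>R'$ for all $l\in[n]$. Then for every $g_0$ and independent uniform signs $\sigma_l$,*
$$\mathbb P\Big(\Big|g_0+\sum_{l\in[n]}\sigma_lg_l\Big|\le R\Big)\le\epsilon.$$

*Proof.* Write $\sigma_l=2\xi_l-1$. Let $A\subseteq\{0,1\}^n$ be the set of $\xi$ for which the event holds, and let $\mathcal L\subseteq\mathbb Z^n$ be the subgroup generated by $A-A$. Every $v\in A-A$ satisfies $|\sum_l2v_lg_l|\le2R$.

Let $\mathbf 1_l$ be the $l$-th unit vector. There are finitely many possible sets $A$. Hence there is a number $c(n)$ such that, whenever $n!\,\mathbf 1_l\in\mathcal L$, this vector is a sum of at most $c(n)$ elements of $A-A$. Taking $R'=2Rc(n)$ excludes this possibility. Each $\mathbf 1_l$ therefore has order greater than $n$, possibly infinite, in $\mathbb Z^n/\mathcal L$.

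Let $\chi:\mathbb Z^n/\mathcal L\to\mathbb T$ be a Haar-random homomorphism. Since $A$ lies in one coset of $\mathcal L$, Fourier inversion and Hölder's inequality give
$$2^{-n}|A|\le\mathbb E\prod_l|\cos\pi\chi(\mathbf 1_l)|\le\max_l\mathbb E|\cos\pi\chi(\mathbf 1_l)|^n.$$
Each $\chi(\mathbf 1_l)$ is uniform on $\mathbb T$ or on a finite subgroup of order greater than $n$. For $n\ge16$, the last expression is thus at most $2n^{-1/4}+1/n+\cos^n(\pi n^{-1/4})$, which tends to zero. ∎

**Lemma 2.** *For every $r\ge1$ and $\epsilon>0$ there are a positive integer $Q$ and a number $K\ge1$ with the following property. Let $J$ be a finite set, let $u$ be uniform on $\{0,1\}^J$, and let*
$$P(u)=\sum_{S\subseteq J,\ |S|\le r}c_S\prod_{j\in S}u_j,\qquad c_S\in\mathbb T.$$
*Suppose that there are numbers $m_S$, indexed by the sets of size $r$, such that*
$$0\le m_S\le\|Qc_S\|^2,\qquad\sum_{S\ni j}m_S\le1\ \text{ for all }j,\qquad\sum_Sm_S\ge K.\tag{4}$$
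*Then $P(u)$ has bias at most $\epsilon$.*

*Proof.* **Decoupling.** Partition $J$ into $J_1,\dots,J_r$, and call a set *transversal* if it meets each part exactly once. By averaging, we may choose the partition so that transversal sets carry at least an $r^{-r}$ fraction of $\sum_Sm_S$. Applying Cauchy–Schwarz once in each part gives
$$|\mathbb E\,\mathbf e(P(u))|^{2^r}\le\mathbb E\,\mathbf e(T(v)),\qquad T(v)=\sum_{S\text{ transversal}}c_S\prod_{j\in S}v_j.$$
Here the $v_j$ are independent differences of two fair bits. All other monomials miss a part and cancel. It therefore suffices to prove the lemma for forms $T(v)$, with $m$ supported on transversal sets.

We use induction on $r$. For $t_i\in\mathbb T$,
$$\mathbb E\,\mathbf e\Big(\sum_iv_it_i\Big)=\prod_i\cos^2(\pi t_i)\le\exp\Big(-4\sum_i\|t_i\|^2\Big).\tag{5}$$
This proves the case $r=1$ with $Q=1$.

**A scalar estimate.** Put $s^2=\sum_i\|t_i\|^2$. We claim that
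$$\mathbb E\min\Big\{\Big\|\sum_iv_it_i\Big\|^2,m\Big\}\ge\frac m{100}\qquad\text{for }0\le m\le\min\{1,s^2\}.\tag{6}$$
By concavity in $m$, we may assume that $m=\min\{1,s^2\}>0$. Put $p=\max\{1,\lfloor1/(2s)\rfloor\}$. Then $p^2\le1/m$ and $\sum_i\|pt_i\|^2=p^2s^2\ge1/16$. By (5), the variable $z=\sum_iv_it_i$ satisfies
$$\mathbb E[1-\cos(2\pi pz)]\ge1-e^{-1/4}\ge1/5.$$
Since $1-\cos(2\pi pz)\le20\min\{\|z\|^2,m\}/m$, the claim follows.

**The inductive step.** Let $r\ge2$, and let $Q',K'$ work for forms of order $r-1$ and bias $\epsilon/3$. Let $\mathcal U$ be the family of transversals of $J_2,\dots,J_r$. For $U\in\mathcal U$, put $m'_U=\sum_{i\in J_1}m_{U\cup\{i\}}$. By (4), $\sum_{U\ni j}m'_U\le1$ for every $j$. Define a seminorm on $\mathbb T^{\mathcal U}$ by
$$|g|^2=\sum_{U\in\mathcal U}\min\{\|Q'g_U\|^2,m'_U\}.$$
Put $\mathbf c_i=(c_{U\cup\{i\}})_{U\in\mathcal U}$. Given $(v_i)_{i\in J_1}$, the form $T$ has order $r-1$ and coefficient vector $g=\sum_{i\in J_1}v_i\mathbf c_i$. If $|g|^2\ge K'$, the summands defining $|g|^2$ satisfy (4) for this form, so its conditional bias is at most $\epsilon/3$. It remains to show that $\mathbb P(|g|^2\le K')\le2\epsilon/3$.

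Take $n$ and $R'$ from Lemma 1 with parameters $\epsilon/3$ and $R=\sqrt{K'}$. Choose $\nu$ so that $\mathbb P(\mathrm{Bin}(\nu,1/200)<n)\le\epsilon/3$, and set
$$Q=2\,n!\,Q',\qquad\mu=200R'^2+1,\qquad K=\nu(\mu+1).$$
Each $i\in J_1$ has mass $\sum_{S\ni i}m_S\le1$. We can therefore choose disjoint groups $G_1,\dots,G_\nu\subseteq J_1$ with masses $\mu_l\ge\mu$. Put $g_l=\sum_{i\in G_l}v_i\mathbf c_i$. Then
$$|2\,n!\,g_l|^2\ge W_l:=\sum_{U\in\mathcal U}\min\Big\{\Big\|\sum_{i\in G_l}v_iQc_{U\cup\{i\}}\Big\|^2,\ \sum_{i\in G_l}m_{U\cup\{i\}}\Big\}.$$
We have $W_l\le\mu_l$, and (6) gives $\mathbb EW_l\ge\mu_l/100$. Hence $W_l\ge\mu_l/200>R'^2$ with probability at least $1/200$, independently over $l$. Except with probability $\epsilon/3$, at least $n$ groups satisfy $|2\,n!\,g_l|>R'$.

Multiplying each $g_l$ by a new independent sign does not change the law of $g$. Condition on $v$ and on all new signs except those of $n$ such groups. Lemma 1 bounds the conditional probability of $|g|\le R$ by $\epsilon/3$, as required. ∎

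The next lemma is the main estimate.

**Lemma 3.** *For every $k,\kappa$ and $\epsilon,\gamma\in(0,1)$ there is $\tau_0>0$ with the following property. If $\tau\le\tau_0$, the vector $x$ is $\kappa$-smoothed, and $g$ is a complex function with $|g|\le1$, then*
$$\operatorname{vol}\big\{\theta\in\mathbb T^D:\ |\mathbb E\,g(x)\,\mathbf e(\langle\theta,\phi(x)\rangle)|\ge\epsilon\big\}\le e^{-(1-\gamma)\Gamma}.$$

*Proof.* Let $\theta^r$ denote the block of coordinates with $|S|=r$. Put $\Gamma_r=\frac12\sum_{|S|=r}D_S\lambda_S$ and $\epsilon_1=\epsilon^2/2$. Let $E_r$ be the set of blocks $\theta^r$ that can be completed, with all higher blocks zero, to a vector $\theta$ for which $\langle\theta,\phi(x)\rangle$ has bias at least $\epsilon_1$.

Fix $\zeta\in(0,1)$. We first show that, for small enough $\tau$ and $1\le r\le k$,
$$\operatorname{vol}(E_r)\le c_1^D\exp(-\Gamma_r+2\zeta\Gamma),\qquad c_1=c_1(k,\kappa,\epsilon,\zeta).\tag{7}$$

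**Restriction to a cube.** Generate $x$ as follows. Independently draw $x^\circ$, a set $J$ containing each feature with probability $\kappa$, uniform vectors $a,b\in\prod_jV_j$, and fair bits $u_j$. For $j\in J$, let $x_j=a_j$ if $u_j=1$ and $x_j=b_j$ otherwise. For $j\notin J$, let $x_j=x_j^\circ$.

Fix $\theta^r\in E_r$ and a completion $\theta$. Regard $\theta_S$ as a function on $\prod_{j\in S}V_j$ that vanishes when any argument is zero. Given $(x^\circ,J,a,b)$, the phase $\langle\theta,\phi(x)\rangle$ is a polynomial of degree at most $r$ in $u$. Its coefficient at a set $S\in\mathcal S$ with $S\subseteq J$ and $|S|=r$ is
$$\Delta_S(a,b)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\theta_S(a_T,b_{S\setminus T}).$$
With probability at least $\epsilon_1/2$, this polynomial has bias greater than $\epsilon_1/2$.

Take $Q,K$ from Lemma 2 for $(r,\epsilon_1/2)$. Put $\beta=\frac\zeta4(\kappa/2)^k$ and $K_1=K/\beta$, and let
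$$W=\sum_{S\in\mathcal S,\,|S|=r}w_S\,\mathbf 1\{S\subseteq J\}\,\mathbf 1\{\|Q\Delta_S(a,b)\|^2>K_1w_S\}.$$
Suppose that $\tau\le1/K_1$. If $W\ge\beta$, then the summands of $K_1W$ satisfy (4). Lemma 2 therefore gives $\mathbb P(W<\beta)\ge\epsilon_1/2$. Summands indexed by disjoint sets are independent, so
$$\operatorname{Var}W\le\sum_{S\cap S'\ne\emptyset}w_Sw_{S'}\le k\tau.$$
Once $k\tau/\beta^2<\epsilon_1/2$, Chebyshev's inequality forces $\mathbb EW\le2\beta$.

**The volume of one block.** For fixed $b$, consider the pairs $(S,a_S)$ with $S\in\mathcal S$, $|S|=r$ and $a_j\ne b_j$ for all $j\in S$. Give each pair weight $w_S/D_S=\lambda_S/(2\Gamma)$, and call it *large* if $\|Q\Delta_S(a,b)\|^2>K_1w_S$. Since $\prod_{j\in S}q_j\le2^kD_S$, the total weight of large pairs has expectation over $b$ at most $(2/\kappa)^k\mathbb EW\le\zeta/2$.

Let $F_b$ be the set of blocks $\theta^r$ for which this total weight is at most $\zeta$. Every point of $E_r$ belongs to $F_b$ for at least half of the vectors $b$. Hence $\operatorname{vol}(E_r)\le2\max_b\operatorname{vol}(F_b)$.

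For one feature, the map $(\theta(a))_{a\ne0}\mapsto(\theta(a)-\theta(b))_{a\ne b}$, where $\theta(0)=0$, has an integer matrix with an integer inverse. The same holds for tensor products of such maps. Multiplication by $Q$ also preserves Haar measure. For uniform $\theta^r$, the numbers $Q\Delta_S(a,b)$ indexed by our pairs are therefore independent and uniform on $\mathbb T$. A union bound over the set $B$ of large pairs gives
$$\operatorname{vol}(F_b)\le2^D\max_B\prod_{(S,a_S)\notin B}2\sqrt{K_1w_S},$$
where $B$ ranges over sets with $\sum_{(S,a_S)\in B}\lambda_S/2\le\zeta\Gamma$. Since $D\le2\Gamma$,
$$w_S\le\lambda_Se^{1-\lambda_S}\le\zeta^{-1}e^{-(1-\zeta)\lambda_S}.$$
The product is thus at most $(2\sqrt{K_1/\zeta})^D\exp(-(1-\zeta)(\Gamma_r-\zeta\Gamma))$. This proves (7).

**Combining the blocks.** Let $\Theta$ be the set in the statement. Fix the blocks above $r$. Suppose that $\theta_1,\dots,\theta_m\in\Theta$ share these blocks, and that $\langle\theta_l-\theta_{l'},\phi(x)\rangle$ has bias less than $\epsilon_1$ whenever $l\ne l'$. As in the Johnson bound, for suitable complex numbers $z_l$ of modulus one,
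$$m^2\epsilon^2\le\mathbb E\Big|\sum_lz_l\,\mathbf e(\langle\theta_l,\phi(x)\rangle)\Big|^2\le m+m^2\epsilon^2/2.$$
Thus $m\le2/\epsilon^2$. Taking a maximal such collection shows that, given the higher blocks, the possible $r$-th blocks of points of $\Theta$ lie in at most $2/\epsilon^2$ translates of $E_r$.

Apply Fubini's theorem to the successive projections of the compact set $\Theta$. By (7),
$$\operatorname{vol}(\Theta)\le\prod_{r=1}^k\frac2{\epsilon^2}\operatorname{vol}(E_r)\le\exp\big(O(D)-(1-w_\emptyset-2k\zeta)\Gamma\big).$$
Take $\zeta=\gamma/(4k)$ and use (1). ∎

For a function $\pi$ of the features with values in $[0,1]$, write
$$P_\pi(y\mid X)=\prod_{i\in[N]}\pi(x^{(i)})^{y_i}\big(1-\pi(x^{(i)})\big)^{1-y_i}.$$
Let $d_H$ denote Hamming distance. The features are $\kappa$-smoothed in the next two lemmas.

**Lemma 4.** *Suppose that $\tau\to0$. Fix $A,\delta>0$, and let $N\le A\Gamma$. For any deterministic function $\pi$, number $L$ and finite set $\mathcal T\subseteq\mathbb Z^D$, the probability that some labeling $y$ satisfies*
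$$d_H(y,Y)\ge\delta\Gamma,\qquad P_\pi(y\mid X)\ge e^{-L},\qquad Z(Y)-Z(y)\in\mathcal T$$
*is at most $|\mathcal T|\exp(L-\Gamma+o(\Gamma))$, uniformly in $\eta,\pi,L$ and $\mathcal T$.*

*Proof.* Draw $Y'$ from $P_\pi(\cdot\mid X)$, independently of $Y$ given $X$. Whenever such a labeling exists, $Y'$ has the first and third properties with conditional probability at least $e^{-L}$. It therefore suffices to show, uniformly in $t\in\mathbb Z^D$, that
$$\mathbb P\big(Z(Y)-Z(Y')=t,\ d_H(Y,Y')\ge\delta\Gamma\big)\le e^{-\Gamma+o(\Gamma)}.\tag{8}$$

For one example, let $z\in\{-1,0,1\}$ be the difference of its two labels. Put $p=\mathbb P(z\ne0)$ and
$$\psi(\theta)=\mathbb E\big[\mathbf 1\{z\ne0\}\mathbf e(z\langle\theta,\phi\rangle)\big]=\mathbb E\big[\eta(1-\pi)\mathbf e(\langle\theta,\phi\rangle)\big]+\overline{\mathbb E\big[(1-\eta)\pi\,\mathbf e(\langle\theta,\phi\rangle)\big]}.$$
By Fourier inversion, the probability in (8) is at most
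$$\int_{\mathbb T^D}\sum_{s\ge\delta\Gamma}\binom Ns(1-p)^{N-s}|\psi(\theta)|^s\,d\theta.$$
The integrand is at most one because $|\psi|\le p$. Choose a constant $\epsilon\in(0,1/2)$ with $2^A(2\epsilon)^\delta\le e^{-1}$. Where $|\psi|<2\epsilon$, the integrand is at most $2^N(2\epsilon)^{\delta\Gamma}\le e^{-\Gamma}$. By Lemma 3, applied to both terms of $\psi$, the remaining set has volume at most $e^{-\Gamma+o(\Gamma)}$. ∎

**Lemma 5.** *Assume (3), fix $A\ge1$, and let $N\le A\Gamma$. There is a constant $\delta>0$ such that, with high probability, no $z\in\{-1,0,1\}^N$ with between $1$ and $\delta\Gamma$ nonzero entries satisfies $\sum_iz_i\phi(x^{(i)})=0$.*

*Proof.* Fix $z$ with $s$ nonzero entries, where $1\le s\le\delta\Gamma$, and put $t=\lceil\log(\Gamma/s)\rceil$. Assign the features independently and uniformly to $t$ parts. For a part $U$, the quantity $W(U)=\sum_{S\in\mathcal S,\,S\subseteq U}w_S$ has mean at least $t^{-k}$ and variance at most $k\tau$. By (3), eventually $4k\tau t^{2k+1}<1$. Chebyshev's inequality then gives a partition with $W(U)\ge t^{-k}/2$ for every part. Fix this partition.

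For a part $U$, let $D',\Gamma',\tau'$ be the dimension, capacity and hub share of the family $\{S\in\mathcal S:S\subseteq U\}$. This family contains a nonempty set because $w_\emptyset\le\tau<W(U)$. We have $D'\le2\Gamma'\le2\Gamma$ and $D\le2\Gamma$. Since $v\log(2e\Gamma/v)$ increases on $(0,2\Gamma]$,
$$2\Gamma W(U)=2\Gamma'+D'\log(D/D')\le2\Gamma'+2\Gamma'\log(e\Gamma/\Gamma').$$
With $\rho=\Gamma'/\Gamma$, this gives $W(U)\le\rho(2+\log(1/\rho))\le2\sqrt\rho$. Consequently, uniformly in $s$,
$$\Gamma'\ge\frac\Gamma{16t^{2k}},\qquad\tau'\le\frac{\tau\Gamma}{\Gamma'}\le16t^{2k}\tau=o(1).$$
For a small enough constant $\delta$, the first bound implies $\Gamma'/2\ge3s$.

Condition on the unsmoothed vectors of all examples. The parts are now independent, and each example is still $\kappa$-smoothed. Let $\psi_i$ be the conditional characteristic function of the coordinates of $\phi(x^{(i)})$ with $S\subseteq U$. Apply Fourier inversion, Hölder's inequality, and Lemma 3 with $g=1$, $\epsilon=e^{-3}$ and $\gamma=1/2$. These coordinates of $\sum_iz_i\phi(x^{(i)})$ all vanish with probability at most
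$$\int\prod_{i:z_i\ne0}|\psi_i|\le\max_i\int|\psi_i|^s\le e^{-\Gamma'/2}+e^{-3s}\le e^{-2s}.$$
The whole sum therefore vanishes with probability at most $e^{-2st}\le(s/\Gamma)^{2s}$.

There are at most $(2eA\Gamma/s)^s$ vectors $z$ with $s$ nonzero entries. If also $\delta\le1/(4eA)$, then $\sum_{1\le s\le\delta\Gamma}(2eAs/\Gamma)^s\to0$ by dominated convergence. ∎

*Proof of Theorem 1.* (a) First take $N=N_0:=\lfloor(1-\gamma)N^*\rfloor=\Theta(\Gamma)$, and put $L=(1-\gamma/2)\Gamma$. The variable $-\log P_\eta(Y\mid X)$ is a sum of $N_0$ i.i.d. terms with mean $h$ and uniformly bounded second moment. It is therefore at most $L$ with high probability.

Let the estimator return any consistent labeling $y$ with $P_\eta(y\mid X)\ge e^{-L}$, if one exists. For each fixed $\delta>0$, Lemma 4 with $\pi=\eta$ and $\mathcal T=\{0\}$ shows that it makes fewer than $\delta\Gamma$ errors with high probability. Its expected fraction of errors is thus $o(1)$. By symmetry and Fano's inequality, $H(y^{(1)}\mid X,Z)=o(1)$, that is, $\Lambda(N_0)=h-o(1)$. Under (3), Lemma 5 shows that the estimator makes no errors with high probability.

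For $N<N_0$, the leakage claim follows from monotonicity. For exact recovery, the estimator adds $N_0-N$ simulated examples to the release.

(b) Fix $\gamma'\in(0,1)$ and put $N_1=\lceil(1+\gamma)N^*\rceil$. Proposition 1 and part (a), applied with $\gamma'$, give
$$(1+o(1))\Gamma\ge\sum_{n\le N_1}\Lambda(n)\ge(1-\gamma'-o(1))\Gamma+\gamma N^*\Lambda(N_1).$$
Hence $\Lambda(N_1)\le\gamma'h/\gamma+o(1)$. Since $\gamma'$ is arbitrary, $\Lambda(N_1)=o(1)$. Monotonicity covers all larger $N$. ∎

## C Proof of Theorem 2

We use two standard facts about a class $\mathcal G$ of $[0,1]$-valued functions.

- If $\mathcal G$ has pseudo-dimension at most $D$, then under any probability measure it has an $L^1$ $\beta$-net, contained in $\mathcal G$, of size at most $2\big(\frac{2e}\beta\log\frac{2e}\beta\big)^D$ for $0<\beta\le1$ [19, Theorem 6].
- Suppose that the empirical $L^1$ covering numbers of $\mathcal G$ at scale $\beta/8$ are at most $m$. Then the means over $n$ i.i.d. points are uniformly within $\beta$ of their expectations, except with probability $8me^{-n\beta^2/128}$. This is Pollard's inequality [20, Theorem 29.1].

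*Proof of Theorem 2.* Let $N\le A\Gamma$ for a constant $A\ge1$. Choose $\omega\in(0,1/2)$ with $-A\log(1-2\omega)\le\gamma/5$, and put $\beta=\omega\gamma/(5(A+1))$. For $f\in\mathcal F$, define
$$\pi_f=\omega+\frac{1-2\omega}{1+e^{-f}}.$$
This class is a monotone transform of a $D$-dimensional vector space, so it has pseudo-dimension at most $D$. It therefore has a deterministic $\beta/2$-net $\mathcal N$ of size $e^{O(D)}$ under the feature distribution.

Extend the sample to $n=\lceil A\Gamma\rceil$ examples, and apply the second fact to the class $\{|\pi_f-\pi|:f\in\mathcal F,\pi\in\mathcal N\}$. Its covering numbers at any fixed scale are $e^{O(D)}$, and $D=o(n)$. With high probability, every $f\in\mathcal F$ thus has some $\pi\in\mathcal N$ with
$$\sum_{i\le N}|\pi_f(x^{(i)})-\pi(x^{(i)})|\le\beta n\le\omega\gamma\Gamma/5.$$

Suppose that this event holds and that $\hat L\le(1-\gamma)\Gamma$. Choose $f$ with total loss at most $\hat L+1$, and a corresponding $\pi$. Every consistent labeling $y$ has the same total loss under $f$ as $Y$ does. Passing to $\pi_f$ costs at most $-\log(1-2\omega)$ per example, and the logarithm is $1/\omega$-Lipschitz on $[\omega,1]$. For large $\Gamma$, it follows that
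$$-\log P_\pi(y\mid X)\le\hat L+1+\frac{\gamma\Gamma}5+\frac{\gamma\Gamma}5\le(1-\gamma/2)\Gamma.$$

Now apply Lemma 4 with $L=(1-\gamma/2)\Gamma$ and $\mathcal T=\{0\}$ to each $\pi\in\mathcal N$. The total failure probability is at most $\exp(O(D)-\gamma\Gamma/2+o(\Gamma))=o(1)$. This proves the first claim. Under (3), take $\delta$ from Lemma 5 to obtain uniqueness. ∎

## D Proof of Theorem 3

*Proof.* Put $b=D^\alpha$ and denote the noisy release by $\tilde Z$. Here $\Gamma\sim\frac12D\log D$, and there are at most $q^kD$ bags. Each coordinate of $Z$ is a sum of at most $q^k$ bag counts. Each bag count is a signed sum of at most $q^k$ coordinates of $Z$. Because the noise is additive and independent, the monotonicity and the chain rule identity in Proposition 1 remain valid for $\tilde Z$.

**Recovery.** Take $N=\lfloor(1-\gamma)(1-2\alpha)N^*\rfloor$ and $L=(1-\gamma/2)(1-2\alpha)\Gamma$. Return any labeling $y$ with $P_\eta(y\mid X)\ge e^{-L}$ whose bag counts are all within $2b\log D$ of the released values. With high probability $Y$ qualifies. In that case, $Z(Y)-Z(y)$ lies in a fixed box $\mathcal T\subseteq\mathbb Z^D$ with
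$$|\mathcal T|=O(b\log D)^D=\exp((2\alpha+o(1))\Gamma).$$
Since $L+2\alpha\Gamma-\Gamma=-\gamma(1-2\alpha)\Gamma/2$, Lemma 4 shows that the expected fraction of errors vanishes. Fano's inequality and monotonicity give the first claim.

**Privacy.** Let $N=O(\Gamma)$, and let $Z'=\lfloor Z/b\rfloor$ coordinatewise. Given $X$, each coordinate of $Z'$ has variance $O(N/b^2+1)$. The entropy bound used in Proposition 1 gives
$$H(Z'\mid X)\le\frac D2\log O(N/b^2+1)\le(1-2\alpha+o(1))\Gamma.$$
The vector $Z'$ determines every bag count to within $q^kb$. A shift of that size changes the Laplace log-density by at most $q^k$. Comparing the law of $\tilde Z$ with the product Laplace law centered at these approximate counts gives $I(Y;\tilde Z\mid X,Z')\le q^{2k}D$. Hence
$$I(Y;\tilde Z\mid X)\le H(Z'\mid X)+q^{2k}D\le(1-2\alpha+o(1))\Gamma.$$
The proof of Theorem 1(b) now applies with $(1-2\alpha)\Gamma$ in place of $\Gamma$ and $(1-2\alpha)N^*$ in place of $N^*$. ∎
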